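\documentclass[twocolumn]{proc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Randomized Time $|G|^{\eps}$ Suffices to Solve Reversible\\
Permutation Puzzles Within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of a puzzle must be searched to find a solution that is
provably short?  For the hardest of its $|G|$ positions, even
meeting in the middle visits at least $|G|^{1/2}$.  This paper
describes a randomized multiphase algorithm for any group $G$ of
permutations of $n$ stickers, generated by any set of moves $S$
closed under inverses.  For each $0<\eps\le1/2$ it runs in time
$|G|^{\eps}(n|S|)^{O(1)}$ and, with high probability, solves every
position and estimates the diameter within a factor
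$(1/\eps)^{O(1/\eps)}$ of optimal.  Under randomized Gap-ETH, no
constant factor is possible with $|G|^{o(1)}$ in place of
$|G|^{\eps}$.  A factor $2^{o(1/\eps)}$, uniformly in $\eps$, would
approximate worst-case lattice problems within a polynomial factor
in subexponential time.
\end{abstract}

\section{Introduction}

A permutation puzzle is specified by a few permutations of its
stickers, and these can generate far more positions than any computer
can visit.  Rokicki~\cite{rok} showed that twenty-five moves suffice
for Rubik's Cube by cutting its group into cosets and working in the
graph that they form.  Coset methods later gave the exact answer,
twenty, at a cost of 35 CPU years~\cite{rkdd}.  Both computations
build on Kociemba's two-phase algorithm, which finds short solutions
using tables whose size is about the square root of the number of
positions.  One would like to know whether this success is special to
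the cube, and whether more phases with still smaller tables can be
trusted to do nearly as well.

In this paper, we prove that, up to a constant factor, multiphase
solving works for every permutation group $G$ and every generating
set closed under inverses.  For each fixed $\eps>0$, a randomized
algorithm that takes time $|G|^{\eps}$ times a polynomial in the input
size will, with high probability, solve every position within a
constant factor of its optimal solution.  The constant depends only on
$\eps$.  We assume nothing about expansion or mixing, and neither the
moves nor the position need be random.  We know of no earlier
algorithm with this guarantee for any $\eps<1/2$.

We make four contributions:
\begin{enumerate}
\item We show that whenever a few translates of the set solved by our
tables have a large union, the tables can be rebuilt to solve many
more positions at a modest cost in length.
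\item We show that otherwise these translates can be searched as if
they were cosets, although they overlap and no subgroup is present.
\item We alternate these two steps to obtain the factor
$(1/\eps)^{O(1/\eps)}$, both for individual positions and for the
diameter.
\item We show that, under standard hardness assumptions, $\eps$
cannot be replaced by $o(1)$, and that no algorithm taking $\eps$ as
an input can have a factor $2^{o(1/\eps)}$.
\end{enumerate}
The precise statements are in Section~\ref{sec:results}.  They are
asymptotic, and the constants are too large to say anything new about
the ordinary cube.

\section{Moves, Positions, and Small Quantities}

The input is a set $S$ of permutations of $n$ stickers, called
{\em moves}.  The inverse of a move is also a move.  The
{\em positions} are the elements of the group $G$ generated by $S$,
and we put $N=|G|\ge2$.  We compose permutations as functions and
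write $1$ for the identity.

The {\em distance} $d(g)$ is the least length of a move sequence with
product $g$.  The inverse of a sequence for $g$ solves $g$, so we
treat finding one as solving.  The {\em diameter} $D$ is the largest
distance.  We multiply and invert sets elementwise, and write $B(r)$
for the set of positions at distance at most $r$.  Thus
$B(r)^j=B(jr)$ for positive integers $r$ and $j$.

Every element $x$ in our tables and lists carries a move sequence with
product $x$.  We write $\ell(x)$ for the length of that sequence, so
$\ell(x)\ge d(x)$, and $\ell(X)$ for the largest length in a list $X$.
An optimal solution can be longer than our whole running time, so
sequences are stored and output in compressed form.  A product points
to its factors, and an inverse points to the element inverted.

Fix a number of phases $k\ge1$, and put
\[
K=\lceil N^{1/k}\rceil,\qquad \Gamma=(11k)^{2k}.
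\]
We may assume $k\le\lceil\log_2N\rceil$, since a larger $k$ does not
reduce $K$.  A quantity is {\em small} if it is at most $(n|S|K)^c$
for an absolute constant $c$.  In particular $k$ and $\log N$ are
small.

Our random steps use a small integer $\lambda$ as a confidence
parameter.  The lemmas below describe runs in which none of these
steps fails.  We choose $\lambda$ and add up the failure probabilities
in Section~\ref{sec:correct}.

\section{Calculating Distances}

Even and Goldreich~\cite{eg} proved that computing $d(g)$ or $D$ is
NP-hard.  With the bound written in binary, Jerrum~\cite{jerrum}
proved the distance problem PSPACE-complete, and Lohrey and
Thumm~\cite{lt} recently did the same for the diameter.

Breadth-first search solves both problems by visiting all $N$
positions.  Searching from both ends needs only a ball of half the
radius, but $B(\lceil D/2\rceil)$ has at least $N^{1/2}$ elements,
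because its square is $G$.  Fiat, Moses, Shamir, Shimshoni, and
Tardos~\cite{fmsst} showed how to reduce the memory of such a search.
Merino and Subercaseaux~\cite{ms} bound the diameter by solving random
positions, which requires a good solver to begin with.

More is known for particular puzzles.  The diameter of large Rubik's
Cubes was found up to a constant by Demaine et al.~\cite{ddelw}.
Mrzyglocki et al.~\cite{mrpd} solve almost all of their positions
within a factor $1.15+o(1)$ of optimal.  These methods use commutators
designed for the cube.

The closest precedent for our tradeoff comes from cryptography.  The
algorithms of Blum, Kalai, and Wasserman~\cite{bkw} and of
Wagner~\cite{wagner} write a target vector as a sum of about $2^k$
vectors in time $N^{O(1/k)}$, by clearing one block of coordinates at
a time.  Similar subgroup attacks are known for hash functions built
on nonabelian groups~\cite{pq}.  These methods need a supply of short
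elements that behave like uniformly random ones.  For arbitrary moves
we have no such supply.  A random walk can take far more than $D$
steps to mix, and $d(g)$ can be far less than $D$.

\section{Multiphase Algorithms}
\label{sec:tables}

The algorithms of Thistlethwaite and Kociemba descend a chain of
subgroups with one table for each step (see~\cite{rok}).  Every
permutation group has a suitable chain.  Fixing the stickers one at a
time gives a chain from $G$ to $\{1\}$ with indices at most $n$, and
the Schreier--Sims algorithm computes it in polynomial
time~\cite{seress}.  Let $H_i$ be its first member whose index in $G$
is at least $N^{i/k}$.  That index is at most $nN^{i/k}$, so
\[
G=H_0\ge H_1\ge\dots\ge H_k=\{1\}
\]
has $|H_{i-1}:H_i|\le nK$ for each $i$.  A coset $gH_i$ is identified
by where $g$ sends the stickers that were fixed to define $H_i$.
All our cosets are left cosets.

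A {\em table} for phase $i$ is a nonempty set $T_i\subseteq H_{i-1}$
with at most one entry in each coset of $H_i$.  It need not meet every
coset.  A {\em table set} is a product
\[
A=T_1T_2\cdots T_k .
\]
To {\em sift} a position $g$, we look for $t_1\in T_1$, then
$t_2\in T_2$, and so on, such that $t_1\cdots t_iH_i=gH_i$.  There is
at most one choice in each phase, and sifting gets through phase $i$
exactly when $gH_i$ meets $A$.

It follows that each element of $A$ has a unique factorization, so
\[
|A|=\prod_i|T_i|,\qquad \ell(A)=\sum_i\ell(T_i).
\]
Although $A$ may be huge, we can test membership in it by sifting, and
we can sample it uniformly by picking a random entry from each table.

Complete tables with a shortest entry for every coset would solve each
position within a factor $2^k-1$, since each phase at most doubles the
distance of what remains.  But finding those entries is again a
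shortest-sequence problem.  The Schreier--Sims algorithm fills the
tables with sequences that may be exponentially long.
Minkwitz~\cite{mink} shortens them well in practice, with no guarantee
relative to the optimum.  We will use incomplete tables and measure
our progress by $|A|$ alone.

\section{Eliminating Unneeded Translates}
\label{sec:offer}

Fix a table set $A$.  We will collect lists $Z$ of elements, thinking
of $z\in Z$ as the translate $zA$.  A translate is unneeded if the
earlier ones nearly cover it.

Each list starts empty and has a {\em tolerance} $\delta$, the
reciprocal of an integer.  To {\em offer} an element $g$ to $Z$, we
estimate the fraction of $a\in A$ with $ga\notin ZA$, using
$8\lambda/\delta^2$ random samples.  Each sample is tested by sifting
$z^{-1}ga$ for all $z\in Z$.  We append $g$ to $Z$ if the estimate
exceeds $3\delta/4$.

By Hoeffding's inequality, the estimate is within $\delta/4$ of the
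truth except with probability $2\exp(-\lambda)$.  So from the time
that $g$ has been offered, whether or not it was appended,
\begin{equation}\label{eq:offer}
|gA\setminus ZA|\le\delta|A|.
\end{equation}
Also, each appended element adds at least $\delta|A|/2$ positions to
$ZA$.  We say that $Z$ {\em overflows} when it reaches $4K/\delta$
elements.  At that moment
\begin{equation}\label{eq:overflow}
|ZA|\ge2K|A|,
\end{equation}
and we interrupt whatever computation was building the list.

\section{Improving the Tables}

An overflow gives us a larger set of positions with short sequences.
We cannot simply use $ZA$ in place of $A$, because each such
replacement would multiply the cost of a membership test by $|Z|$.
Instead we make new tables.  The new table set need not contain $ZA$,
or even $A$; only its size matters.

\begin{lemma}\label{lem:grow}
Given a table set $A$ and a small list $Z$ with $|ZA|\ge2K|A|$, we can
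find in small time a table set $A'$ with
\[
|A'|\ge K|A|,\qquad \ell(A')\le2k\bigl(\ell(Z)+\ell(A)\bigr).
\]
\end{lemma}

\begin{proof}
For $q\in ZA$, let $c_i(q)$ be the number of cosets of $H_i$ that lie
in $qH_{i-1}$ and meet $ZA$.  Put $c(q)=c_1(q)\cdots c_k(q)$.

We first build a table set of size $c(q)$ from a given $q=z_0a$.  To
make table $i$, sift $z^{-1}q$ through the first $i-1$ phases of $A$,
for each $z\in Z$.  Whenever this succeeds, with entries
$t_1,\dots,t_{i-1}$, list the elements
\[
q^{-1}z\,t_1\cdots t_{i-1}\,t\qquad(t\in T_i).
\]
They lie in $H_{i-1}$.  An element of $zA$ lies in $qH_{i-1}$ exactly
when its factors from the first $i-1$ tables are the ones just found.
So the listed elements, taken over all $z$, represent exactly $c_i(q)$
cosets of $H_i$.  We keep one from each coset to form $T_i'$.  Each
has length at most $2(\ell(Z)+\ell(A))$, which gives the bound on
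$\ell(A')$.

It remains to find $q$ with $c(q)\ge K|A|$.  Imagine starting at $G$
and, for $i=1,\dots,k$, stepping to a uniformly chosen coset of $H_i$
that lies in the current coset and meets $ZA$.  This walk ends at $q$
with probability $1/c(q)$, so
\[
\sum_{q\in ZA}\frac1{c(q)}=1 .
\]
Hence at most $K|A|$ elements of $ZA$ have $c(q)<K|A|$, and at least
$K|A|$ are suitable.  With $z_0\in Z$ and $a\in A$ uniform, the product
$z_0a$ equals any given element of $ZA$ with probability at least
$1/(|Z||A|)$.  It is therefore suitable with probability at least
$1/|Z|$.  We try $\lambda|Z|$ times, and fail with probability at most
$\exp(-\lambda)$.
\end{proof}

The counting here is an iterated form of the orbit--stabilizer
inequality for sets, as used by Helfgott and Seress~\cite{hs}.  The
number $c(q)$ is Knuth's estimate for the number of leaves of a
tree~\cite{knuth}.

\section{Choosing Long Moves}

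If $A$ were a subgroup, two translates would be equal or disjoint.  In
general they overlap partly, and we make an error whenever we replace
one by another that it overlaps.  We need to keep these errors from
accumulating during a long search.

Let $U$ be a small list containing $1$, and put
\begin{gather*}
\eta=\frac1{2(32K)^4|U|},\\
E=\{e\in G:|eA\cap A|\ge\eta|A|\}.
\end{gather*}
The set $E$ holds the errors that we allow.  We never list it.  It
contains $1$, and for each $e\in E$ there are at least $\eta|A|$
elements $a\in A$ with $ea\in A$.  In particular $E\subseteq AA^{-1}$.
For a list $Z$ with $|Z|\le1/(2\eta)$,
\begin{equation}\label{eq:snap}
|gA\cap ZA|\ge|A|/2\quad\Longrightarrow\quad g\in ZE,
\end{equation}
because some $z\in Z$ then has $|gA\cap zA|\ge\eta|A|$.

The next lemma supplies a list $X$ of {\em long moves}.  Each step
from $U$, together with two errors before it, can be replaced by a
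long move with one error after it.

\begin{lemma}\label{lem:absorb}
In small time we can find either a small overflowing list, or a small
list $X$ with
\[
E^2U\subseteq XE .
\]
In both cases every element of the list has length at most
$\ell(U)+4\ell(A)$.
\end{lemma}

\begin{proof}
Put $M_j=(32K)^j|U|$ and $Z_0=U$.  We build lists $Z_1,\dots,Z_4$ in
turn.  The list $Z_j$ has tolerance $1/(8M_{j-1})$, so it overflows at
$M_j$ elements.  If any list overflows, we return it.

We build $Z_j$ in rounds.  Write $\sigma=(-1)^j$.  In each round we
draw $a\in A$ uniformly and offer $a^{\sigma}z$ to $Z_j$ for every
$z\in Z_{j-1}$.  We stop when $3\lambda/\eta$ consecutive rounds
append nothing.  The number of rounds is small, and
$\ell(Z_j)\le\ell(U)+j\ell(A)$.

Call $a\in A$ {\em good for $j$} if
\[
|a^{\sigma}Z_{j-1}A\setminus Z_jA|\le|A|/8 .
\]
By (\ref{eq:offer}) and $|Z_{j-1}|\le M_{j-1}$, a round that appends
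nothing has drawn an element that is good for the current list.  If
more than $\eta|A|/3$ elements are bad for that list, the chance that
the next $3\lambda/\eta$ draws are all good is at most
$\exp(-\lambda)$.  The list takes at most $M_j$ values.  So, except
with probability $M_j\exp(-\lambda)$, at most $\eta|A|/3$ elements are
bad for $j$ when we stop.

Suppose that nothing overflows, and let $e\in E$.  There are at least
$\eta|A|$ pairs $(a,a')$ in $A\times A$ with $a'=ea$, and either
coordinate determines the other.  So in some pair $a$ is good for $1$
and $a'$ is good for $2$.  Now
\[
eZ_0A=a'(a^{-1}Z_0A).
\]
At most $|A|/8$ elements of this set lie outside $a'Z_1A$, and at most
$|A|/8$ elements of $a'Z_1A$ lie outside $Z_2A$.  The same argument
applies to the last two lists.  Thus for all $e,e'\in E$,
\begin{align*}
|eZ_0A\setminus Z_2A|&\le|A|/4,\\
|e'Z_2A\setminus Z_4A|&\le|A|/4 .
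\end{align*}
Put $X=Z_4$.  For $u\in U$, at most $|A|/2$ elements of $e'euA$ lie
outside $XA$.  Since $|X|\le M_4=1/(2\eta)$, we get $e'eu\in XE$ from
(\ref{eq:snap}).
\end{proof}

The conclusion holds for every element of $E$, even one that random
sampling would never produce.  This is what will give us a worst-case
guarantee.  Sets like $E$ are known as symmetry sets, and
Tao~\cite{tao} uses them to extract approximate groups from sets of
small doubling.  Lemma~\ref{lem:absorb} is an algorithmic relative of
that argument.

\section{The Graph of Translates}

Rokicki carries distance bounds along a graph whose vertices are
cosets and whose edges are moves.  We do something similar, with
translates of $A$ for vertices and long moves for edges.

Suppose Lemma~\ref{lem:absorb} has returned $X$.  We search breadth
first, keeping a single list $Y$ of tolerance $1/2$, which overflows at
$8K$ elements.  We begin by offering $1$, and call the result $Y_0$.
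Given $Y_m$, we offer every element of $Y_mX$, and call the resulting
list $Y_{m+1}$.  A level is {\em completed} if it is built without
overflow.

If $Y_{m+1}=Y_m$, the search {\em closes}.  We then regard all later
levels as completed and equal to $Y_m$.  Every other level appends an
element, so the search closes or overflows within $8K$ levels.

\begin{lemma}\label{lem:search}
Every completed level has $\ell(Y_m)\le m\ell(X)$ and
\[
U^m\subseteq Y_mE^2,\qquad U^{m+1}\subseteq Y_mXE .
\]
\end{lemma}

\begin{proof}
The length bound is immediate.  The first inclusion holds for $m=0$.
If it holds for $m$, then Lemma~\ref{lem:absorb} gives the second:
\[
U^{m+1}\subseteq Y_mE^2U\subseteq Y_mXE .
\]
If level $m+1$ is completed, then $|Y_{m+1}|<8K\le1/(2\eta)$, so
(\ref{eq:offer}) and (\ref{eq:snap}) give $Y_mX\subseteq Y_{m+1}E$.
Hence $U^{m+1}\subseteq Y_{m+1}E^2$.
\end{proof}

However deep the search goes, the error stays within $E^2$ and the
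lengths grow only linearly.

\section{Our Solver}
\label{sec:solver}

We now work in stages.  Each stage searches until a list overflows,
and then rebuilds the tables.  This alternation between covering and
growth goes back to the reachability lemma of Babai and
Szemer\'edi~\cite{bs}.  Here we must also keep the lengths
proportional to the radius that has been covered.  Put $w=4k+1$.  The
precomputation is Algorithm~1.

\begin{algorithm}
\caption{Building the Stages}
\begin{algorithmic}[1]
\STATE $A\leftarrow\{1\}$; $U\leftarrow S\cup\{1\}$
\LOOP
  \STATE $m\leftarrow0$
  \STATE Apply Lemma~\ref{lem:absorb} to $A$ and $U$
  \IF{it returns long moves $X$}
    \STATE Search the graph of translates
    \IF{the search closes}
      \STATE Save $(A,\eta,X,Y)$; {\bf return}
    \ENDIF
    \STATE $m\leftarrow$ the last completed level
    \STATE Save $(A,\eta,X,Y_m)$
  \ENDIF
  \STATE $Z\leftarrow$ the list that overflowed
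  \IF{$m\ge w$}
    \STATE $U\leftarrow Y_m\cup\bigcup_i(T_i\cup T_i^{-1})$
  \ENDIF
  \STATE $A\leftarrow$ the table set $A'$ of Lemma~\ref{lem:grow}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Number the stages from $s=0$.  In stage $s$ we have $|A|\ge K^s$.  By
(\ref{eq:overflow}), an overflow in that stage requires
$2K^{s+1}\le N\le K^k$.  So the search closes in some stage
$s\le k-1$.  In every stage $1\in U$ and
\begin{equation}\label{eq:U}
|U|\le\max\{|S|+1,\;8K+2knK\}.
\end{equation}

\begin{lemma}\label{lem:cover}
For every position $g\ne1$ there are a saved stage $(A,\eta,X,Y)$ and a
product $v=yx$, with $y\in Y$ and $x\in X$, such that
\[
g\in vE,\qquad \ell(v)+2\ell(A)\le\Gamma\,d(g),
\]
where $E$ is the error set of that stage.
\end{lemma}

\begin{proof}
We attach to stage $s$ a positive integer $r$, and put
$L=(120k^2)^s\,r$, in such a way that
\begin{equation}\label{eq:inv}
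B(r)\subseteq U^w,\quad \ell(U)\le L,\quad \ell(A)\le L .
\end{equation}
In stage $0$ we take $r=1$.

Suppose that (\ref{eq:inv}) holds in a stage that ends in overflow,
with $m$ as in Algorithm~1.  Let $j=\max\{1,\lfloor m/w\rfloor\}$, so
that $m+1\le2jw$.  For the next stage we take $r'=jr$, and so
$L'=120k^2jL$.

Lemma~\ref{lem:absorb} returns elements of length at most $5L$.
Wherever the overflow occurred, we thus have $\ell(Z)\le5(m+1)L$.
By Lemma~\ref{lem:grow} and $w\le5k$,
\[
\ell(A')\le12k(m+1)L\le24kwjL\le L' .
\]
If $m<w$, then $U$ and $r$ do not change, and (\ref{eq:inv}) persists.
If $m\ge w$, the new list $U'$ has $\ell(U')\le5mL\le L'$, and
Lemma~\ref{lem:search} gives
\begin{align*}
B(jr)&\subseteq U^{jw}\subseteq U^m\subseteq Y_mE^2\\
&\subseteq Y_mAA^{-1}AA^{-1}\subseteq(U')^{4k+1}.
\end{align*}
The last step holds because each element of $A$ or $A^{-1}$ is a
product of $k$ members of $U'$.  So (\ref{eq:inv}) holds in every
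stage.

Now let $d=d(g)$.  Take the last stage with $r\le d$, and put
$i=\lceil d/r\rceil\le2d/r$.  We claim that this stage was saved and
completed level $iw-1$.  If it is the final stage, its search closed,
and all levels are completed.  Otherwise the next stage has
$jr>d\ge r$.  Then $j\ge2$ and $j\ge i$, so $m\ge jw\ge iw$, and the
claim follows.

By (\ref{eq:inv}) and Lemma~\ref{lem:search},
\[
g\in B(r)^i\subseteq U^{iw}\subseteq Y_{iw-1}XE .
\]
So $g\in vE$ for some $v\in Y_{iw-1}X$, and $\ell(v)\le5iwL$.  Finally,
\begin{align*}
\ell(v)+2\ell(A)&\le6iwL\le12w\,(L/r)\,d\\
&\le60k\,(120k^2)^{k-1}d\le\Gamma d .\qedhere
\end{align*}
\end{proof}

To turn this into a solution, we must factor the error $v^{-1}g$.  For
each saved stage we draw, once and for all, a list $R$ of
$\lambda/\eta$ uniform elements of $A$.  For a given $e\in E$, the
chance that no $a\in R$ has $ea\in A$ is at most $\exp(-\lambda)$.  So
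$R$ works for every $e\in E$, except with probability
$N\exp(-\lambda)$.

Algorithm~2 is the solver.  As Kociemba's algorithm does, it tries many
beginnings and discards those that the tables cannot finish.  By
Lemma~\ref{lem:cover}, it returns a sequence of length at most
$\Gamma d(g)$.

\begin{algorithm}
\caption{Solving a Position $g\ne1$}
\begin{algorithmic}[1]
\FOR{each saved stage, $v\in YX$, and $a\in R$}
  \STATE Sift $v^{-1}ga$ through the tables of $A$
  \IF{it equals some $a'\in A$}
    \STATE Record the sequence for $g=va'a^{-1}$
  \ENDIF
\ENDFOR
\STATE {\bf return} the shortest sequence recorded
\end{algorithmic}
\end{algorithm}

\section{Relabeled Puzzles}
\label{sec:relabel}

When some stickers look alike, a position is known only up to a
subgroup $J$.  This happens in the first phase of Kociemba's algorithm
and on large cubes.  The relevant distance is then
\[
d_J(g)=\min\{d(h):h\in gJ\}.
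\]
Suppose we have a chain $G=J_0\ge\dots\ge J_p=J$ with $p\le k$, with
indices at most $b$, and with a polynomial-time membership test for
each $J_i$.  Tables and sifting make sense for this chain too.  A
position $g$ sifts through a product $P$ of $p$ tables exactly when
$gJ$ meets $P$.  In this section, small quantities may also depend
polynomially on $b$.

\begin{lemma}\label{lem:coset}
After a small precomputation, we can find for every $g$, in small
time, a sequence of length at most $2^k\Gamma d_J(g)$ whose product
lies in $gJ$.
\end{lemma}

\begin{proof}
For each saved stage and each $v\in YX$, we train a product $P_v$ of
tables for the new chain.  Each table starts as $\{1\}$.  We repeatedly
draw $a'\in A$ and sift $f=(va')^{-1}$.  If sifting finds
$t_1,\dots,t_{i-1}$ and fails in phase $i$, we insert
$(t_1\cdots t_{i-1})^{-1}f$ into table $i$.  There are at most $pb$
insertions.  We stop after $2\lambda/\eta$ consecutive draws need none.

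As in Lemma~\ref{lem:absorb}, except with probability
$(pb+1)\exp(-\lambda)$, at most $\eta|A|/2$ choices of $a'$ then fail
to sift.  Put $\Lambda=\ell(v)+\ell(A)$.  By induction on $i$, the
entries of table $i$ have length at most $2^{i-1}\Lambda$.  Hence
$\ell(P_v)\le(2^p-1)\Lambda$.  After training, we draw a fresh list
$R_v$ of $2\lambda/\eta$ uniform elements of $A$.

If $g\in J$, we return the empty sequence.  Otherwise we sift $a^{-1}g$
through $P_v$ for every stage, every $v$, and every $a\in R_v$.  A
success gives $u\in P_v$ with $au\in gJ$.  We return the shortest such
$au$.

To bound its length, choose $h\in gJ$ with $d(h)=d_J(g)$.
Lemma~\ref{lem:cover}, applied to $h^{-1}$, gives a stage and a $v$
with $h^{-1}=ve$, $e\in E$, and $\Lambda\le\Gamma d(h)$.  For at least
$\eta|A|$ elements $a\in A$ we have $a'=ea\in A$, and then
\[
a^{-1}gJ=a^{-1}hJ=(va')^{-1}J .
\]
For at least $\eta|A|/2$ of these, this coset meets $P_v$.  The list
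$R_v$ contains such an $a$ except with probability $\exp(-\lambda)$,
and we take a union bound over $g$.  The resulting sequence has length
at most
\[
\ell(A)+(2^p-1)\Lambda\le2^k\Gamma d_J(g).\qedhere
\]
\end{proof}

\section{Correctness}
\label{sec:correct}

We now check that the time and the chance of failure remain under
control when the pieces are put together.

\begin{enumerate}
\item Sizes do not compound from stage to stage.  A stage passes on
only $U$ and $A$.  The size of $U$ is bounded by (\ref{eq:U}), and each
table has at most $nK$ entries.  So $1/\eta$, the list sizes, and the
reciprocals of the tolerances are small, with exponents independent of
$k$.

\item The time is small on every run.  Each loop is limited by a list
size, a table size, or a fixed number of draws.  We stop and report
failure if Lemma~\ref{lem:grow} finds no suitable $q$, or if stage
$k-1$ overflows.

\item Stored sequences are cheap.  Each multiplication or inversion
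adds one record, and at most doubles the greatest length so far.  So
the number of records and the number of digits in any length are
small.

\item Every chance of failure noted above is at most
$N\exp(-\lambda)$ times a small quantity.  The number of random steps
is bounded by a fixed polynomial in $n$, $|S|$, $K$, and $\lambda$.
Since $\ln N\le n^2$, taking $\lambda=c\,n^2|S|K$ for a large absolute
integer $c$ makes the total at most $2^{-n}$.  When
Section~\ref{sec:relabel} is used, we multiply $\lambda$ by $b$.

\item A sequence that is returned always has the claimed product.  Bad
luck can only make it too long or prevent us from finding one.
\end{enumerate}

\section{Results}
\label{sec:results}

All implied constants in this section are absolute.

\begin{theorem}\label{thm:main}
Let $S$ be a set of permutations of $n$ points, closed under inverses
and generating $G$.  Let $k\ge1$ and $\Gamma=(11k)^{2k}$.  There is a
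randomized algorithm that runs in time $(n|S||G|^{1/k})^{O(1)}$ and,
with probability at least $1-2^{-n}$, produces all of the following.
\begin{enumerate}
\item[(a)] A deterministic solver, with the same time bound, that
finds for every $g\in G$ a compressed sequence of length at most
$\Gamma d(g)$.
\item[(b)] A number $D'$ with $D\le D'\le k\Gamma D$, where $D$ is the
diameter.
\item[(c)] At most $k$ tables, each with at most
$n\lceil|G|^{1/k}\rceil$ entries, such that one lookup in each solves
any $g\in G$ in at most $(1+2^k\Gamma)^k\,d(g)$ moves.
\end{enumerate}
In particular, for $0<\eps\le1/2$, parts (a) and (b) give a factor
$(1/\eps)^{O(1/\eps)}$ in time $|G|^{\eps}(n|S|)^{O(1)}$.
\end{theorem}

\begin{proof}
Part (a) was proved in Sections~\ref{sec:solver}
and~\ref{sec:correct}.

For (b), use the Schreier--Sims generators of $H_{i-1}$ to list one
element from each coset of $H_i$ in $H_{i-1}$.  Solve these elements
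by (a), each in at most $\Gamma D$ moves.  They form complete tables,
whose product is $G$.  Let $D'$ be the sum of the greatest lengths in
the $k$ tables.

For (c), put $\gamma=2^k\Gamma$.  Choose the entry for each coset of
$H_i$ in $H_{i-1}$ by Lemma~\ref{lem:coset}, using the chain
$H_0\ge\dots\ge H_i$ and $b=nK$.  Suppose that $g$ sifts to
$t_1\cdots t_k$, and put
\[
\rho_i=d(g)+\ell(t_1)+\dots+\ell(t_i).
\]
The element $(t_1\cdots t_{i-1})^{-1}g$ lies in $t_iH_i$ and has
distance at most $\rho_{i-1}$.  So $\ell(t_i)\le\gamma\rho_{i-1}$, and
$\rho_k\le(1+\gamma)^kd(g)$.

For the last claim, take $k=\lceil c/\eps\rceil$, where $c$ is the
exponent in the running time.
\end{proof}

The tables in the proof of (b) certify the bound $D\le D'$.  Anyone can
check them deterministically in small time, without trusting our
random choices.

\begin{theorem}\label{thm:relabel}
In the setting of Theorem~\ref{thm:main}, suppose we are also given a
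chain from $G$ to a subgroup $J$, with known indices at most $b$ and
polynomial-time membership tests.  In randomized time
$(bn|S||G|^{1/k})^{O(1)}$ we can, with probability at least
$1-2^{-n}$, build a solver with the same time bound that reaches every
coset $gJ$ in at most $2^k\Gamma d_J(g)$ moves.
\end{theorem}

\begin{proof}
Thin the chain, as in Section~\ref{sec:tables}, to $k$ steps with
indices at most $bK$, and apply Lemma~\ref{lem:coset}.
\end{proof}

For example, let $J$ be the subgroup preserving a coloring of the
stickers, and suppose each orbit of $G$ has at most $t$ stickers.
Stabilizing one color class of one orbit at a time gives such a chain
with $b=2^t$.

Subgroups are essential to these results.  In a group of prime order,
finding any sequence for $g$ in one generator and its inverse is the
discrete logarithm problem.  If the group is given only as a black box,
that takes $\Omega(|G|^{1/2})$ operations~\cite{shoup}.

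Two short reductions show that the tradeoff itself leaves little room.
They rest on the following published results.

The randomized Gap Exponential Time Hypothesis (Gap-ETH) says that, for
some $\alpha>0$, no randomized subexponential-time algorithm
distinguishes satisfiable 3-CNF formulas from those in which every
assignment violates an $\alpha$ fraction of the clauses.  Under this
hypothesis, Manurangsi~\cite[Corollary~5]{man} proved the following
for every constant $\gamma$ and every function $F$.  No algorithm
running in time $F(t)M^{o(t)}$, on inputs of size $M$, distinguishes
vectors within Hamming distance $t$ of a given binary linear code from
vectors at distance more than $\gamma t$.

The short integer solution problem asks, for a uniformly random
$C\in\mathbb Z_q^{h\times m}$, for a nonzero integer vector $z$ with
$Cz\equiv0\pmod q$ and $\|z\|_2\le\beta$.  Suppose that $m$ and $\beta$
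are polynomial in $h$, and that
$q\ge\beta\cdot\omega(\sqrt{h\log h})$ is prime.  Gentry, Peikert, and
Vaikuntanathan~\cite{gpv}, refining Micciancio and Regev~\cite{mr},
give a randomized polynomial-time reduction to this problem from the
shortest independent vectors problem (SIVP) on arbitrary lattices of
dimension $h$, with approximation factor
$\beta\cdot\widetilde O(\sqrt h)$.  It is a standard assumption that
polynomial factors for SIVP require time $2^{\Omega(h)}$.

\begin{theorem}\label{thm:lower}
Consider randomized algorithms that, given $S$ and $g$, find a sequence
for $g$ within a stated factor of $d(g)$ with probability at least
$2/3$.  The following hold even for abelian $G$.
\begin{enumerate}
\item[(a)] Under randomized Gap-ETH, none achieves a constant factor in
time $|G|^{o(1)}(n|S|)^{O(1)}$.
\item[(b)] Suppose one takes $k$ as an input, runs in time
$(n|S||G|^{1/k})^{O(1)}$, and achieves a factor $2^{f(k)}$, where
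$f(k)=o(k)$ is efficiently computable.  Then SIVP in dimension $h$ can
be approximated within a factor $O(h^3)$ in randomized time $2^{o(h)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), suppose the factor is an integer $\gamma$.  Take a
parity-check matrix of the code, with $m\le M$ columns.  The distance
from a vector to the code is the least number of columns whose sum is
its syndrome.  Apply a uniformly random linear map into
$\mathbb F_2^h$, where
\[
h=\lceil\gamma t\log_2(m+1)\rceil+4 .
\]
Let $S$ consist of the images of the columns, and let $g$ be the image
of the syndrome.

If the distance to the code is at most $t$, then $d(g)\le t$.  Suppose
it exceeds $\gamma t$.  There are at most $(m+1)^{\gamma t}$ sums of at
most $\gamma t$ columns, and each has the same image as the syndrome
with probability $2^{-h}$.  So $d(g)>\gamma t$ with probability at
least $15/16$.  The group generated by $S$ acts faithfully on $2h$
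points and has order at most $32(m+1)^{\gamma t}$.  The supposed
algorithm therefore separates the two cases in time $F(t)M^{o(t)}$ for
some $F$, a contradiction.

For (b), take a prime $q$ between $h^3$ and $2h^3$, and put
$m=\lceil2h\log_2q\rceil$ and $\beta=(h+1)m$.  These values meet the
conditions above, and $\beta\cdot\widetilde O(\sqrt h)=O(h^3)$.  Given
$C$, let $S$ consist of its columns and their negatives.  They generate
a subgroup of $\mathbb Z_q^h$, which acts faithfully on $hq$ points.
Choose $x\in\{0,1\}^m$ uniformly and put $g=Cx$, so that $d(g)\le m$.

Let $k\le h$ be the largest integer with $f(k)\le\log_2h$.  Then
$k/\log h$ tends to infinity, so $q^{h/k}=2^{o(h)}$.  In time
$2^{o(h)}$ and with probability at least $2/3$, the supposed algorithm
yields an integer vector $x'$ with $Cx'\equiv g$ and
$\|x'\|_1\le hm$.  Thus $z=x-x'$ has $Cz\equiv0$ and
$\|z\|_2\le\beta$.

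Once $C$ and the algorithm's random bits are fixed, $x'$ depends only
on $g$, and so takes at most $q^h$ values.  Hence $z=0$ with
probability at most $q^h/2^m\le q^{-h}$.  We have solved the short
integer solution problem with constant probability, and the cited
reduction completes the proof.
\end{proof}

Under the lattice assumption, then, the best factor available to an
algorithm with input $k$ and time $(n|S||G|^{1/k})^{O(1)}$ is at most
$2^{O(k\log k)}$ and is not $2^{o(k)}$.  We have not closed this gap.
The extra logarithm arises because every stage pays for products of
$k$ table entries.

\section{Acknowledgements}

This work was suggested by the set graph in Rokicki's paper~\cite{rok}
and by its account of Kociemba's algorithm.  Sifting, and the insertion
of what fails to sift, are due to Sims (see~\cite{seress}).  The
doubling of lengths from table to table in Lemma~\ref{lem:coset}
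follows the pattern of~\cite{bkw,wagner}.

\end{document}
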